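# Two Versus Three Components In Clipped Incremental Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how strongly the objective constrains an incremental gradient method once the gradients of its components are clipped. With two components, the objective is a Lyapunov function for every threshold, and with diminishing stepsizes the iterates converge if the components are strongly convex. With three components, the objective constrains nothing. Given a dissipative differential equation and an accuracy, every nonconstant $C^1$ objective in high enough dimension can be split into three components so that an affine image of the clipped iterates follows that equation. Two of the components are strongly convex quadratics. The result holds for every small threshold, from every starting point, and however small the stepsizes are. In particular, $\frac12\|x\|^2$ is the average of three strongly convex quadratics on which the clipped cyclic method is chaotic for every constant stepsize in $(0,1]$.

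## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

in which $f_i$ is the loss on the $i$-th batch of data. Clipping at threshold $\eta$ replaces a gradient $g$ by $\mathcal C(g;\eta)=\min\{1,\eta/\|g\|\}\,g$. Clipped stochastic gradient descent (SGD) draws independent uniform indices $i_k$ and sets

$$x_{k+1}=x_k-\alpha_k\mathcal C(\nabla f_{i_k}(x_k);\eta).\tag{2}$$

The clipped incremental method with cyclic order (IGC) sets

$$x_{k,i}=x_{k,i-1}-\alpha_k\mathcal C(\nabla f_i(x_{k,i-1});\eta),\qquad x_{k,0}=x_k,\quad x_{k+1}=x_{k,m}.\tag{3}$$

For small stepsizes, both methods track the flow $\dot x=-F(x)$, where

$$F(x)=\sum_{i=1}^m\mathcal C(\nabla f_i(x);\eta).$$

Qian et al. (2021) analyze (2) and (3) under conditions on the angles and norms of the component gradients. Along the way they notice that $\langle F,\nabla f\rangle\ge0$ always holds when $m=2$, and they give three quadratics on the line, two of them concave, for which it fails. This raises a question: how much freedom does the third component create? One might expect little, especially for convex quadratics, since $F$ is then a positive combination of only three affine gradient fields. We obtain the following answers.

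- **Two components are tame.** With diminishing stepsizes, $f(x_k)$ converges and $F(x_k)\to0$, with no condition on angles or norms.

- **Three components produce arbitrary dynamics on any objective.** The number of components stays at three however complicated the target is, and the conclusion holds from every starting point.

- **Small stepsizes do not remove chaos.** A perfectly conditioned least-squares problem, split into three batches, can make IGC chaotic at all stepsizes in $(0,1]$.

Section 2 discusses earlier work. Section 3 states the results, and Section 4 describes their limits. The proofs are in the appendix.

## 2 Related Work

Work on the bias of clipping has mostly asked where the method stops. Chen et al. (2020) give one-dimensional examples with displaced fixed points and with an interval of fixed points. Koloskova et al. (2023) show that, with noise variance $\sigma^2$, clipped SGD reaches gradient norm of order $\min\{\sigma,\sigma^2/\eta\}$, and that this is tight. Nekrasova et al. (2026) prove almost sure convergence to a displaced point for a scalar quadratic. The bias can be avoided by error feedback (Khirirat et al., 2023) or in overparameterized models (Lobanov and Koloskova, 2026).

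Closest to our question, Song et al. (2021) show that per-sample clipping in convex generalized linear models yields the gradient of a Huberized loss, whereas in multiclass softmax regression the clipped field need not be a gradient. These works do not determine which dynamics are possible with a fixed number of components.

Unclipped gradient descent can be chaotic at large stepsizes (Liang and Montúfar, 2025). Its online version can encode polynomial-space computations, using a training set that grows with the computation (Chatziafratis et al., 2019). Arbitrary dynamics have also been realized in competitive systems (Smale, 1976), potential wells (Tao, 2017) and learning in games (Andrade et al., 2021).

Our proof borrows classical averaging, polynomial approximation of fading-memory functionals (Boyd and Chua, 1985), bilinear realization of such functionals (Carleman, 1932; Sussmann, 1976), and pseudo-trajectories (Benaïm, 1999). The new step builds an arbitrary feedback loop out of two positive definite Hessians and one clipping factor.

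## 3 Theoretical Analysis

We use two assumptions on the stepsizes and one on the target equation $\dot y=V(y)$.

- **(S1).** $0<\alpha_k\le1$ and $\sum_k\alpha_k=\infty$.
- **(S2).** $\sum_k\alpha_k^2<\infty$.
- **(V).** $V:\mathbb R^d\to\mathbb R^d$ is Lipschitz and $V(y)+y$ is bounded.

Every Lipschitz field on a compact set has an extension satisfying (V). Let $\varphi_s$ be the flow of $V$. A curve $y(\cdot)$ **follows $V$ within $\varepsilon$** on an interval $J$, unbounded above, if

$$\|y(t+s)-\varphi_s(y(t))\|\le\varepsilon\qquad\text{for all }t\in J,\ 0\le s\le1.$$

Windows longer than one time unit are obtained by decreasing $\varepsilon$. For a compact set $K$, a solution of a differential equation is **$K$-admissible** if it is defined and bounded on $J=\mathbb R$, or is defined on $J=[0,\infty)$ and starts in $K$.

### 3.1 When the objective controls the iterates

**Two components.** The map $\mathcal C(\cdot;\eta)$ is the projection onto a ball, so it is odd and firmly nonexpansive. Applied to $\nabla f_1$ and $-\nabla f_2$, this sharpens the inequality of Qian et al. to

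$$\langle F,\nabla f\rangle\ge\tfrac12\|F\|^2.\tag{4}$$

The right side cannot be replaced by a positive function of $\|\nabla f\|$, because two long opposite gradients cancel after clipping. Still, (4) rules out persistent motion.

**Theorem 3.1.** *Let $m=2$, let $\nabla f_1,\nabla f_2$ be Lipschitz, and let $f$ be bounded below. Under (S1) and (S2), for every $\eta$, the IGC iterates satisfy $F(x_k)\to0$, and $f(x_k)$ converges. If $f_1,f_2$ are strongly convex, then $x_k$ converges. The same statements hold almost surely for SGD.*

**Three components.** Strong convexity no longer prevents oscillation.

**Example 1.** On $\mathbb R^3$, take $\eta=1$, $f_1=f_2=\frac14x^TAx-\frac12x_3$ and $f_3=x^TBx+2x_3$, where

$$A=\begin{pmatrix}1&0&1\\0&1&1\\1&1&3\end{pmatrix},\qquad B=\begin{pmatrix}1&0&-k-1\\0&3&k-1\\-k-1&k-1&2k^2\end{pmatrix}.$$

Both matrices are positive definite for $k\ge3$. Near the origin only $f_3$ is clipped. We have $F(0)=0$ and $DF(0)=A+(I-e_3e_3^T)B$, so

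$$\det(\lambda I+DF(0))=(\lambda+2)(\lambda+3)(\lambda+4)+2k.$$

At $k=105$ this equals $(\lambda+9)(\lambda^2+26)$, and two roots cross the imaginary axis with nonzero speed. By the Hopf bifurcation theorem, the flow $\dot x=-F(x)$ has a nonconstant periodic orbit for some $k$ near $105$.

### 3.2 Arbitrary dynamics of SGD and IGC with gradient clipping

Fix a field $V$ satisfying (V), a compact set $\mathcal K\subset\mathbb R^d$ of initial values, an accuracy $\varepsilon>0$, and $m\ge3$.

We first encode $V$ in one scalar signal, which will later be the clipping factor of one component. Let $\mathcal H$ be the set of measurable functions $(-\infty,0]\to[0,1]$, with the weak-* topology of $L^\infty$. This space is compact. For a signal $\gamma:\mathbb R\to[0,1]$, write $\gamma^t=\gamma(t+\cdot)\in\mathcal H$ for its history at time $t$.

**Lemma 3.1.** *There are $\nu>0$ and continuous maps $\Gamma:\mathcal H\to[\frac14,\frac34]$, $\Pi:\mathcal H\to\mathbb R^d$ and $\mathcal K\ni y\mapsto\gamma_y\in\mathcal H$, with $\|\Pi(\gamma_y)-y\|\le\varepsilon$, such that the following holds. Suppose that*

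$$|\gamma(t)-\Gamma(\gamma^t)|\le\nu\qquad(t\in J),\tag{5}$$

*where either $J=\mathbb R$, or $J=[0,\infty)$ and $\gamma^0=\gamma_y$ for some $y\in\mathcal K$. Then $\Pi(\gamma^t)$ follows $V$ within $\varepsilon$ on $J$.*

Next, two clipped quadratics enforce (5) when they work against a constant unit force. Let $e$ be the last coordinate vector of $\mathbb R^n$.

**Lemma 3.2.** *For every sufficiently large $n$ there are strongly convex quadratics $g,h$ on $\mathbb R^n$, an affine map $L:\mathbb R^n\to\mathbb R^d$, and a continuous map $\sigma:\mathcal K\to\mathbb R^n$ with $\|L\sigma(y)-y\|\le\varepsilon$, such that the field*

$$X=-\mathcal C(\nabla g;m-2)-\mathcal C(\nabla h;1)$$

*has the following properties.*

*(a) For every $\sigma(\mathcal K)$-admissible solution of $\dot\xi=e+X(\xi)$, the curve $L\xi$ follows $V$ within $\varepsilon$.*

*(b) There are a norm $\Psi$ and constants $c_0,r_0>0$ such that, for any measurable $u$ with $\|u(t)\|\le1$, solutions of $\dot\xi=u(t)+X(\xi)$ satisfy $\frac d{dt}\Psi(\xi)\le-c_0$ at almost every time when $\Psi(\xi)\ge r_0$.*

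The quadratic $h$ is very stiff along $e$. Its clipped gradient cancels the force $e$ almost exactly, while a tiny move along $e$ changes its clipping factor by order one. Clipping thus acts as an amplifier. The other coordinates store monomials in exponential averages of past clipping factors. They are stored at geometrically decreasing scales, so the symmetric couplings between them act, to leading order, in one direction only.

To state the main result, let $x(t)$ be the piecewise linear curve with $x(t_k)=x_k$. Here $t_k=\sqrt\eta\sum_{j<k}\alpha_j$ for IGC, and $t_k=\frac{\sqrt\eta}m\sum_{j<k}\alpha_j$ for SGD.

**Theorem 3.2.** *There is $n_0$ with the following property. Let $n\ge n_0$, let $f\in C^1(\mathbb R^n)$, and let $\nabla f(\bar x)\ne0$. For every sufficiently small $\eta$ there are a decomposition (1), an affine map $L:\mathbb R^n\to\mathbb R^d$, a continuous map $\sigma:\mathcal K\to\mathbb R^n$ with $\|L\sigma(y)-y\|\le\varepsilon$, and an open set $\mathcal U\supset\sigma(\mathcal K)$ such that:*

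*(i) The components $f_2,\dots,f_m$ are strongly convex quadratics. If $f$ is quadratic or strongly convex, then so is $f_1$.*

*(ii) Under (S1), IGC from any starting point has a time $T$ such that, on $[T,\infty)$, the curve $Lx(t)$ follows $V$ within $\varepsilon$ and $\|x(t)-\bar x\|\le c\sqrt\eta$.*

*(iii) If $x_0\in\mathcal U$, one can take $T=0$.*

*For SGD under (S1) and (S2), statement (ii) holds almost surely, and (iii) holds with probability at least $1-c\eta\sum_k\alpha_k^2$. The constant $c$ does not depend on $\eta$, $x_0$ or the stepsizes.*

One decomposition serves all stepsize sequences, and the proof allows the order of IGC to change between epochs. By Theorem 3.1, the hypothesis $m\ge3$ cannot be weakened.

For $f=\frac12\|x\|^2$, the threshold need not be small. Replacing each $f_i$ by $s^2f_i(\cdot/s)$ preserves $f$, and multiplies the threshold and the iterates by $s$.

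### 3.3 Chaos of IGC with gradient clipping

Although Theorem 3.2 is approximate, it has exact consequences for the discrete methods.

**Corollary 3.1.** *Let $m\ge3$ and let $n$ be sufficiently large. For every nonconstant $f\in C^1(\mathbb R^n)$ and every sufficiently small $\eta$, there is a decomposition as in Theorem 3.2(i) such that:*

*(a) For every constant stepsize $\alpha\in(0,1]$, the IGC map $x_k\mapsto x_{k+1}$ has topological entropy at least $\alpha\sqrt\eta/3$ on a compact forward-invariant set.*

*(b) From a nonempty open set of starting points, IGC fails to converge for every stepsize sequence satisfying (S1). If (S2) also holds, SGD fails to converge from these points with probability at least $1-c\eta\sum_k\alpha_k^2$.*

Up to a constant, a strongly convex quadratic is the squared loss on $n$ samples. Taking $f=\frac12\|x\|^2$ therefore gives a linear regression problem with $3n$ samples that is chaotic when processed in three batches. If the same samples are clipped one at a time, $F$ is the gradient of a convex Huber loss. If they are processed in two batches, Theorem 3.1 applies. The effect of clipping is thus not monotone in the batch size.

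## 4 Concluding Remarks

The case $m=2$ noticed by Qian et al. is the last one in which the objective alone controls a clipped incremental method. For $m\ge3$, a convergence theorem must assume something about the decomposition beyond smoothness and strong convexity.

Our construction describes the worst case. It gives no bound on $n_0$, one quadratic is extremely ill-conditioned, and the simulated motion occupies a small region that $L$ magnifies. We do not claim that typical batches behave this way.

## Appendix: Proofs

### A.1 Proof of Theorem 3.1

Let $\ell$ be a Lipschitz constant of both gradients, and put $\Delta_k=f(x_k)-\inf f$. Then $\|\nabla f(x_k)\|\le\sqrt{2\ell\Delta_k}\le\ell+\Delta_k$. An IGC epoch moves by $-\alpha_kF(x_k)+O(\alpha_k^2)$. An SGD step has length at most $\alpha_k\eta$ and conditional mean $-\alpha_kF(x_k)/2$. In both cases, smoothness and (4) give

$$\mathbb E[\Delta_{k+1}\mid x_0,\dots,x_k]\le(1+c\alpha_k^2)\Delta_k-\tfrac14\alpha_k\|F(x_k)\|^2+c\alpha_k^2.$$

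By the theorem of Robbins and Siegmund (1971), this recursion and (S2) imply that, almost surely, $\Delta_k$ converges and $\sum_k\alpha_k\|F(x_k)\|^2<\infty$.

Also $\|F(x_{k+1})-F(x_k)\|=O(\alpha_k)$. If $\|F(x_k)\|\ge2a>0$ infinitely often, then by (S1) it would stay above $a$ on infinitely many disjoint blocks whose stepsize sums are bounded below. This contradicts summability, so $F(x_k)\to0$.

Now let both components be strongly convex. The iterates are bounded and their increments tend to zero, so their limit set is connected. The function $f$ is constant on this set. Each limit point is a zero of $F$, and hence is the unique minimizer of a positive combination of $f_1$ and $f_2$.

Suppose that $x,x',x''$ are distinct limit points, ordered by their values of $f_1$. Since $f_1+f_2$ is the same at all three, some $s\in[0,1]$ satisfies $f_i(x')=sf_i(x)+(1-s)f_i(x'')$ for $i=1,2$. Convexity and uniqueness of the minimizer force $x'=sx+(1-s)x''$. Then $0<s<1$, which contradicts strict convexity. The limit set is therefore finite and connected, so it is a single point. ∎

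### A.2 A perturbation lemma

A continuous curve $\xi$ is a **$\nu$-solution** of $\dot\xi=X(t,\xi)$ if

$$\Big\|\xi(t+s)-\xi(t)-\int_t^{t+s}X(\tau,\xi(\tau))\,d\tau\Big\|\le\nu\qquad\text{for all }t\text{ and all }0\le s\le1.$$

**Lemma A.1.** *Let $X$ be an autonomous locally Lipschitz field, $K$ a compact set and $\pi$ a continuous map into $\mathbb R^d$. Suppose that $\pi(\xi)$ follows $V$ within $\varepsilon_0$ for every $K$-admissible solution $\xi$. Then for each $\varepsilon>\varepsilon_0$ and each bounded set $\mathcal B$ there is $\nu\in(0,1]$ with the following property. For every $\nu$-solution $\xi:[0,\infty)\to\mathcal B$, the curve $\pi(\xi)$ follows $V$ within $\varepsilon$ on $[1/\nu,\infty)$. It does so on $[0,\infty)$ if $\operatorname{dist}(\xi(0),K)\le\nu$.*

*Proof.* Otherwise there are $1/j$-solutions $\xi_j$ in $\mathcal B$ and times $t_j$ at which the bound $\varepsilon$ fails, with $t_j\ge j$ or $\operatorname{dist}(\xi_j(0),K)\le1/j$. These curves satisfy $\|\xi_j(t+s)-\xi_j(t)\|\le cs+1/j$ for $s\le1$, so the Arzelà–Ascoli theorem applies to them and to their translates.

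If $t_j\to\infty$ along a subsequence, a further subsequence of $\xi_j(t_j+\cdot)$ converges locally uniformly to a bounded solution on $\mathbb R$. Otherwise $t_j$ is bounded, and a subsequence of $\xi_j$ converges to a solution starting in $K$. Either limit is admissible and has error at least $\varepsilon>\varepsilon_0$ on some window, a contradiction. ∎

### A.3 Proof of Lemma 3.1

**An equation with a rotational symmetry.** By Brouwer's theorem $V$ has a zero, which we translate to the origin. Then $U(y)=V(y)+y$ is bounded and Lipschitz, and $U(0)=0$. For $W=(W_0,\dots,W_d)\in\mathbb C^{d+1}$, put $\chi=\mathcal C(2W_0;1)$ and

$$\pi_j(W)=\operatorname{Re}\big(W_j\bar\chi^{\,j+1}\big),\qquad G_0(W)=\chi,\qquad G_j(W)=\chi^{j+1}U_j(\pi(W))\qquad(1\le j\le d).$$

The map $G$ is bounded and locally Lipschitz. Multiplying every $W_j$ by $e^{\mathrm i(j+1)\theta}$ leaves $\pi$ unchanged and multiplies $G_j$ by $e^{\mathrm i(j+1)\theta}$. Consider

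$$\dot W=-W+G(W),\qquad K=\{1\}\times\mathcal K.\tag{6}$$

The argument of $W_0$ is constant, and $\rho=|W_0|$ obeys $\dot\rho=\min\{2\rho,1\}-\rho$. So a $K$-admissible solution is of one of two kinds.

1. $W_0$ is a constant of modulus one. Then $y=\pi(W)$ satisfies $\dot y=-y+U(y)=V(y)$.
2. The solution is bounded on $\mathbb R$, and $W_0\to0$ as $t\to-\infty$. For very negative $t$, the vector $W'=(W_1,\dots,W_d)$ then satisfies $\frac d{dt}\|W'\|\le-\frac12\|W'\|$. Boundedness forces $W'=0$ at those times, and by uniqueness at all times. Hence $\pi(W)\equiv0$.

In both cases $\pi(W)$ solves $\dot y=V(y)$, so Lemma A.1 applies to (6) with $\varepsilon_0=0$.

**Reduction to one signal.** Let $\omega_j=(j+1)\Omega$ and $y_0=1$. Define

$$Z_j(\gamma)=A\int_{-\infty}^0e^{(1-\mathrm i\omega_j)s}\big(\gamma(s)-\tfrac12\big)\,ds,\qquad \Pi=\pi(Z),$$

$$\Gamma=\frac12+\frac2A\operatorname{Re}\sum_{j=0}^dG_j(Z),\qquad \gamma_y(s)=\frac12+\frac2A\sum_{j=0}^dy_j\cos\omega_js.$$

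Fix $A$, independently of $\Omega$, so that $\Gamma$ and all $\gamma_y$ take values in $[\frac14,\frac34]$. Direct integration gives $Z(\gamma_y)=(1,y)+O(1/\Omega)$.

Suppose that (5) holds, and set $W_j(t)=e^{-\mathrm i\omega_jt}Z_j(\gamma^t)$. Then $\pi(W)=\Pi(\gamma^t)$ and $\dot W_j=-W_j+Ae^{-\mathrm i\omega_jt}(\gamma(t)-\frac12)$. In particular $|W_j|\le A/2$ and $|\dot W_j|\le A$. By (5) and the symmetry of $G$,

$$\dot W_j=-W_j+e^{-\mathrm i\omega_jt}\sum_{k=0}^d\Big(e^{\mathrm i\omega_kt}G_k(W)+e^{-\mathrm i\omega_kt}\overline{G_k(W)}\Big)+O(\nu).$$

The sum contributes $G_j(W)$, together with terms oscillating at frequencies at least $\Omega$. Their amplitudes are bounded and Lipschitz in $t$, uniformly in $\Omega$. Integration by parts therefore shows that $W$ is an $O(\nu+1/\Omega)$-solution of (6) on $J$.

Take $\Omega$ large and $\nu$ small, and apply Lemma A.1. When $J=\mathbb R$, apply it to every time translate of $W$. ∎

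### A.4 Proof of Lemma 3.2

Apply Lemma 3.1 with accuracy $\varepsilon/2$, and put $\varepsilon_1=\min\{\nu/3,\ 1/6,\ \varepsilon e^{-\operatorname{Lip}V}/8\}$.

**Step 1: polynomial approximation.** The functionals $w_k(\gamma)=\int_{-\infty}^0e^{ks}\gamma(s)\,ds$, $k\ge1$, are continuous on $\mathcal H$. They separate points, because the substitution $u=e^s$ turns them into the moments of a bounded function on $[0,1]$.

Let $M(\gamma)$ be the vector of all monomials of degrees $1,\dots,N$ in $w_1,\dots,w_N$. By the Stone–Weierstrass theorem, for some $N$ there are affine maps $P,Q$ with

$$|P(M)-1/\Gamma|\le\varepsilon_1,\qquad\|Q(M)-\Pi\|\le\varepsilon_1\qquad\text{on }\mathcal H.\tag{7}$$

In particular $P(M)\ge7/6$. Since $\frac d{dt}w_k(\gamma^t)=-kw_k(\gamma^t)+\gamma(t)$, the product rule gives

$$\tfrac d{dt}M(\gamma^t)=-DM(\gamma^t)+\gamma(t)\big(BM(\gamma^t)+b\big).\tag{8}$$

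Here $D\succeq I$ is diagonal, and $b$ is supported on the entries of degree one. An entry of $B$ vanishes unless the degree of its row exceeds the degree of its column by exactly one.

For large $n$, pad $M$ to length $n-1$ with zero entries. These are assigned degree one, the value $1$ on the diagonal of $D$, and zeros in $B$ and $b$.

The entries of $M$ lie in $[0,1]$. By (8), the function $t\mapsto P(M(\gamma^t))$ therefore has a Lipschitz constant $\ell$ that does not depend on $\gamma$. Fix $\kappa=\max\{1,\ell/\varepsilon_1\}$ and $\beta=1+2\|D\|\|B\|$. From now on $\delta>0$ is small, and implied constants do not depend on $\delta$ or on the solution considered.

**Step 2: the quadratics.** Write $\xi=(v,z)\in\mathbb R^{n-1}\times\mathbb R$. Let $\Lambda$ be the diagonal matrix with entry $\delta^j$ at each coordinate of degree $j$. Put

$$Y=\delta^{-N}\Lambda^{-1}v,\qquad\zeta=\delta^{-2N-1}z,\qquad E=\delta(\beta I-B-B^T),$$

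and define

$$g=\tfrac12\langle Dv,v\rangle+\tfrac\kappa2z^2-\kappa\delta^{2N+1}zP(Y),\qquad h=\tfrac12\langle Ev,v\rangle-\delta^{N+1}\langle b,v\rangle+\tfrac12\delta^{-2N-1}z^2.$$

With $q=\kappa\delta^{N+1}\Lambda^{-1}\nabla P=O(\delta)$ and $r=Ev-\delta^{N+1}b$, the gradients are

$$\nabla g=\big(Dv-zq,\ \kappa\delta^{2N+1}(\zeta-P(Y))\big),\qquad\nabla h=(r,\zeta).$$

The Hessian of $g$ is $H_0+O(\delta)$, where $H_0=\operatorname{diag}(D,\kappa)\succeq I$. The Hessian $H$ of $h$ is positive definite because $E\succeq\delta I$. So both quadratics are strongly convex.

Set $L\xi=Q(Y)$. Let $\sigma(y)$ be the point with $Y=M(\gamma_y)$ and $\zeta=P(Y)$. It satisfies $\|\sigma(y)\|=O(\delta^{N+1})$, and $\|L\sigma(y)-y\|\le\varepsilon$ by (7).

**Step 3: proof of (b).** Let $a=H_0\xi/\|H_0\xi\|$ and $a'=H\xi/\|H\xi\|$. For fixed $\delta$, as $\|\xi\|\to\infty$,

$$X(\xi)=-(m-2)a-a'+O(\delta)+o(1).$$

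The choice of $\beta$ gives $\langle H_0\xi,H\xi\rangle\ge\langle Dv,Ev\rangle\ge\delta\|v\|^2$, so $\langle a,a'\rangle\ge0$. If $|\langle a',e\rangle|\le\frac12$, then $|\zeta|\le\|Ev\|$. In that case $\|H\xi\|=O(\delta)\|v\|$ and $\|H_0\xi\|=O(1)\|v\|$, so $\langle a,a'\rangle\ge\lambda$ for some $\lambda\in(0,\frac12]$ independent of $\delta$.

Take $\Psi(\xi)=\langle H_0\xi,\xi\rangle^{1/2}+\lambda|z|$. Along a solution, $\frac d{dt}\Psi=\langle p,\dot\xi\rangle$ almost everywhere, where $p=\theta a+\lambda\operatorname{sgn}(z)e$ and $1\le\theta=O(1)$. The component of $p$ along $a$ is at least $1$, and its orthogonal component has length at most $\lambda$. Hence

$$\|p\|\le\langle p,a\rangle+\lambda^2/2,\qquad\langle p,a'\rangle\ge\langle a,a'\rangle+\lambda|\langle a',e\rangle|\ge\lambda/2.$$

For $\|u\|\le1$ it follows that $\langle p,u-(m-2)a-a'\rangle\le-\lambda/4$. This proves (b) with $c_0=\lambda/8$, on taking first $\delta$ small and then $r_0$ large.

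**Step 4: admissible solutions are small.** Let $\xi$ be a $\sigma(\mathcal K)$-admissible solution of $\dot\xi=e+X(\xi)$ on $J$. Let $\gamma(t)=1/\max\{1,\|\nabla h(\xi(t))\|\}$ be its clipping factor. If $J=[0,\infty)$ and $\xi(0)=\sigma(y)$, extend $\gamma$ to negative times by $\gamma_y$.

Since $\gamma\ge1/(1+|\zeta|+\|r\|)$, we have $z(1-\gamma\zeta)\le\delta^{2N+1}(1+\|r\|)$. Since $E\succeq0$, we have $-\gamma\langle r,v\rangle\le\delta^{N+1}\|b\|\|v\|$. Using also $\nabla g(0)=O(\delta^{2N+1})$ and $\nabla^2g=H_0+O(\delta)$, we obtain

$$\tfrac d{dt}\tfrac12\|\xi\|^2\le-c\min\{\|\xi\|^2,\|\xi\|\}+O(\delta^{N+1})\|\xi\|+O(\delta^{2N+1})$$

for some $c>0$ independent of $\delta$. The right side is at most $-c\delta^{2N}/2$ when $\|\xi\|\ge\delta^N$. Therefore $\|\xi\|\le\delta^N$ on $J$, and $\nabla g$ is never clipped.

We will use the following comparison principle. Let $\phi$ be bounded and locally Lipschitz on $J$, with $\phi(0)\le A$ if $J=[0,\infty)$. If $\dot\phi\le-k(\phi-A)$ almost everywhere on $\{\phi>A\}$, where $k>0$, then $\phi\le A$. Indeed, a positive value of $\phi-A$ would grow exponentially backward in time.

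From $\dot v=-Dv+zq-\gamma r$ we get $\frac d{dt}\|v\|\le-\|v\|+O(\delta^{N+1})$. By comparison, $\|v\|=O(\delta^{N+1})$, and thus $\|r\|=O(\delta^{N+1})$.

**Step 5: the clipping factor satisfies (5).** The grading by degree gives

$$\delta\Lambda^{-1}B\Lambda=B,\qquad\delta\Lambda^{-1}B^T\Lambda=\delta^2B^T,\qquad\delta\Lambda^{-1}b=b.$$

In the scaled coordinates the equations are therefore

$$\dot Y=-DY+\gamma(BY+b)+O(\delta)(\|Y\|+|\zeta|),\tag{9}$$

$$\dot\zeta=-\kappa(\zeta-P(Y))+\delta^{-2N-1}(1-\gamma\zeta).\tag{10}$$

The last term of (10) is always nonnegative. When $\zeta\ge1$ it is $O(\delta)$, because then $\gamma=(\zeta^2+\|r\|^2)^{-1/2}$ and $1-\gamma\zeta\le\|r\|^2/2$. Comparison gives

$$\inf_JP(Y)\le\zeta\le\max\{1,\ \sup_JP(Y)+O(\delta)\}.\tag{11}$$

Let $S=\sup_J\|Y\|$, which is finite. By (11), the error term in (9) is $O(\delta)(1+S)$. Subtract (8) from (9), and apply comparison to the coordinates in order of increasing degree. This gives $\|Y(t)-M(\gamma^t)\|=O(\delta)(1+S)$. Since $M$ is bounded, it follows that $S=O(1)$, and hence

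$$Y(t)=M(\gamma^t)+O(\delta)\qquad(t\in J).\tag{12}$$

Now $P(Y)\ge7/6-O(\delta)>1$, so (11) gives $\zeta>1$ throughout $J$. By (10) and (12), the difference $\phi=\zeta-P(M(\gamma^t))$ satisfies $|\dot\phi+\kappa\phi|\le\ell+O(\delta)$. Comparison gives $|\phi|\le\varepsilon_1+O(\delta)$.

Both $\zeta$ and $1/\Gamma$ exceed $1$, and $\gamma=1/\zeta+O(\delta)$. With (7), this yields

$$|\gamma(t)-\Gamma(\gamma^t)|\le2\varepsilon_1+O(\delta)\le\nu.$$

By Lemma 3.1, $\Pi(\gamma^t)$ follows $V$ within $\varepsilon/2$. By (7) and (12), $\|L\xi(t)-\Pi(\gamma^t)\|\le2\varepsilon_1$. So $L\xi$ follows $V$ within $\varepsilon/2+2\varepsilon_1(1+e^{\operatorname{Lip}V})\le\varepsilon$, which proves (a). ∎

### A.5 Proof of Theorem 3.2

Apply Lemma 3.2 with accuracy $\varepsilon/2$. Choose orthonormal coordinates in which $-\nabla f(\bar x)$ points along $e$, and write $x=\bar x+\sqrt\eta\,\xi$. We carry $L$ and $\sigma$ over by this change of variables. Set

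$$f_2=\dots=f_{m-1}=\frac{\eta^{3/2}g(\xi)}{m-2},\qquad f_m=\eta^{3/2}h(\xi),\qquad f_1=mf-\sum_{i\ge2}f_i.$$

The Hessians of $f_2,\dots,f_m$ are $O(\sqrt\eta)$, which gives (i). Moreover,

$$-\eta^{-1}\sum_{i\ge2}\mathcal C(\nabla f_i;\eta)=X(\xi).$$

The remaining field $u(\xi)=-\eta^{-1}\mathcal C(\nabla f_1;\eta)$ has norm at most $1$. As $\eta\to0$, it tends to $e$ uniformly on bounded sets of $\xi$, because $\nabla f_1\to m\nabla f(\bar x)$ there.

Put $\tau_k=t_{k+1}-t_k\le\sqrt\eta$. The clipped gradients of $g$ and $h$ are bounded and globally Lipschitz, so both methods take the form

$$\xi_{k+1}=\xi_k+\tau_k\big(u_k+X(\xi_k)+O(\tau_k)\big)+\epsilon_k.$$

Here $u_k$ is the value of $u$ at a point within $m\tau_k$ of $\xi_k$. For IGC, $\epsilon_k=0$. For SGD, the $\epsilon_k$ are martingale differences with $\|\epsilon_k\|\le2\sqrt\eta\,\alpha_k$.

Let $\tilde u(t)=u_k$ on $[t_k,t_{k+1})$, and fix any $\nu'>0$. For small $\eta$, the interpolated IGC curve is a $\nu'$-solution of

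$$\dot\xi=\tilde u(t)+X(\xi).\tag{13}$$

The same holds for SGD from time $t_{k_0}$ on, provided that all sums $\sum_{k_0\le k<l}\epsilon_k$ have norm at most $\nu'/4$. Under (S2) the martingale converges, so almost surely some $k_0$ qualifies. By Doob's inequality, $k_0=0$ qualifies with probability at least $1-c\eta\sum_k\alpha_k^2$.

It remains to choose $\nu'$. Enlarge $r_0$ so that $\Psi\le r_0$ within distance $1$ of $\sigma(\mathcal K)$, and put $\mathcal B=\{\Psi\le r_0+c_0\}$. Let $\nu$ be given by Lemma A.1 for the field $e+X$, the map $L$, the compact set $\sigma(\mathcal K)$, the bounded set $\mathcal B$ and accuracy $\varepsilon$.

By Gronwall's inequality we can choose $\nu'\le\nu/2$, independently of $\eta$, so that over any unit interval a $\nu'$-solution of (13) stays within $\Psi$-distance $c_0/2$ of the exact solution with the same initial point. Lemma 3.2(b) then gives

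$$\Psi(\xi(t+s))\le\max\{r_0,\ \Psi(\xi(t))-c_0s\}+c_0/2\qquad(0\le s\le1).$$

So the curve eventually stays in $\mathcal B$. It does so from the start if its initial point is within distance $1$ of $\sigma(\mathcal K)$.

While the curve is in $\mathcal B$, we have $\|\tilde u-e\|\le\nu/2$ for small $\eta$. It is therefore a $\nu$-solution of $\dot\xi=e+X(\xi)$. Lemma A.1 gives (ii) and (iii), with $\mathcal U$ the open $\nu$-neighborhood of $\sigma(\mathcal K)$ in the variable $\xi$. ∎

### A.6 Proof of Corollary 3.1

Let $\mathcal M$ be the mapping torus of the torus automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, whose eigenvalues are $e^{\pm\lambda}$ with $\lambda>0.96$. Its universal cover has coordinates $(p,q,\theta)$ and the invariant metric

$$e^{2\lambda\theta}dp^2+e^{-2\lambda\theta}dq^2+d\theta^2.$$

The suspension flow is $\dot\theta=1$, with $p$ and $q$ constant.

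Embed $\mathcal M$ smoothly in some $\mathbb R^d$, and extend this field to a tubular neighborhood with nearest-point projection $\operatorname{pr}$. Add a large multiple of $\operatorname{pr}(y)-y$, so that the distance to $\mathcal M$ decays at least like $e^{-t}$. Extend the result to a field $V$ satisfying (V). Apply Theorem 3.2 with $\mathcal K=\mathcal M$ and a small $\varepsilon$.

Suppose that $x_0\in\mathcal U$ and $\operatorname{dist}(Lx_0,\mathcal M)<2\varepsilon$. When (iii) holds, $Lx(t)$ stays within $O(\varepsilon)$ of $\mathcal M$, and its projection follows the suspension flow within $O(\varepsilon)$. For $\varepsilon$ small compared with the injectivity radius, the same is true of a continuous lift $(p(t),q(t),\theta(t))$. Hence, for all integers $j\ge0$,

$$\theta(j+1)\ge\theta(j)+\tfrac12,\qquad|p(j+1)-p(j)|=O(\varepsilon)\,e^{-\lambda\theta(j)}.\tag{14}$$

The first inequality excludes convergence of the iterates, which proves (b).

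For (a), let $y_a\in\mathcal M$ be the image of $(a,0,0)$, for $0\le a\le1$. These points form an embedded arc, since the expanding direction has irrational slope. Start IGC at $\sigma(y_a)$, and choose the lift that starts near $(a,0,0)$.

By (14), $p(j)$ converges to a limit $p^*(a)$, with error $O(e^{-\lambda j/2})$ uniformly in $a$. So $p^*$ is continuous and $p^*(a)=a+O(\varepsilon)$. In particular, $p^*$ takes every value in $[\frac13,\frac23]$.

Fix $\rho>0$ such that $\|x-x'\|\le\rho$ implies $\|Lx-Lx'\|\le\varepsilon$. Suppose that the orbits with parameters $a,a'$ stay within $\rho$ of each other for $\lceil j/(\alpha\sqrt\eta)\rceil$ epochs. Then $|a-a'|=O(\varepsilon)$, so their lifts start within distance $O(\varepsilon)$. By continuity they remain that close up to time $j$. The form of the metric and (14) now give

$$|p^*(a)-p^*(a')|=O(e^{-\lambda j/2}).$$

Choose values of $p^*$ in $[\frac13,\frac23]$ spaced by a large multiple of $e^{-\lambda j/2}$. They give at least $ce^{\lambda j/2}$ orbits that are pairwise $\rho$-separated within $\lceil j/(\alpha\sqrt\eta)\rceil$ epochs. By Theorem 3.2, all orbits from the arc lie in one bounded set, so the closure of their union is compact and forward invariant. The topological entropy on this set is at least $\lambda\alpha\sqrt\eta/2\ge\alpha\sqrt\eta/3$. ∎
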